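# Sharp Second-Order Regularity for a Class of Degenerate Equations with Mixed Dirichlet–Neumann Boundary Conditions on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when all finite-energy solutions of $-u_{xx}-(z^\alpha u_z)_z=F\in L^2$, with $1\le\alpha<2$, have $u_{xx}$, $z^{\alpha/2}u_{xz}$ and $(z^\alpha u_z)_z$ in $L^2$. The domain is a bounded convex $C^3$ subset of the upper half-plane with a flat side on $z=0$. That side carries the conormal condition, and the rest of the boundary carries the Dirichlet condition. For $\alpha>4/3$ this regularity always holds, and the estimate is uniform over all bounded convex subsets of the half-space, in each dimension. For $1\le\alpha<4/3$ it holds if and only if an explicit measure, which records the flatness of the two Dirichlet–Neumann junctions, is finite. In that case the first eigenfunction is discontinuous at both junctions. For $\alpha=4/3$ it holds if and only if the same measure satisfies the trace inequality for $H^{1/2}(\mathbb R)$. These criteria also govern the parabolic equation.

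## 1 Introduction

Square integrability of second derivatives is a classical topic for uniformly elliptic equations. It holds for the Dirichlet Laplacian on every bounded convex domain [5, 6], and on rougher domains it is tied to Sobolev multipliers and capacities [8]. For mixed problems it generally fails, because a change from Dirichlet to Neumann data along a smooth boundary produces a square-root singularity [5, 11].

For equations that degenerate on the boundary, the operator domain has been described on the half-space [9, 10] and on smooth domains whose whole boundary is degenerate [2]. Such descriptions underlie the Carleman estimates of [1]. When only part of the boundary is degenerate, recent work on controllability avoids the question by shape design, by regularization of the coefficient, or by separation of variables [13, 14, 15].

We study the equation considered by Yang, Gu, Shokor and Zhou [13]:

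$$
\begin{cases}\partial_t\varphi+\mathcal A\varphi=F&\text{in }Q=\Omega\times(0,T),\\ \varphi=0&\text{on }\Gamma\times(0,T),\\ A\nabla\varphi\cdot\nu=0&\text{on }\Gamma_2^0\times(0,T),\\ \varphi(0)=\varphi^0&\text{in }\Omega.\end{cases}\tag{1.1}
$$

Points are written $(x,z)$, and $\mathcal A=-\operatorname{div}(A\nabla\,\cdot)$ with $A=\operatorname{diag}(1,z^\alpha)$ and $\alpha\in[1,2)$. The domain $\Omega\subset\{z>0\}$ is bounded, convex and of class $C^3$, with

$$
\Gamma_2^0=\overline\Omega\cap\{z=0\}=[a_0,b_0]\times\{0\},\qquad a_0<b_0,\qquad \Gamma=\partial\Omega\setminus\Gamma_2^0 .
$$

We call such domains *admissible*, and we call $(a_0,0)$ and $(b_0,0)$ the *junctions*.

Let $z=h(x)$ be the lower boundary of $\Omega$. Fix a compact interval $I$, with $[a_0,b_0]$ in its interior, on which $h$ is $C^3$ and $h\le1/2$. On $I\setminus[a_0,b_0]$ define

$$
q(x)=\Big(\int_{h(x)}^1z^{-\alpha}\,dz\Big)^{-1},\qquad d\mu=\big((\sqrt q)'\big)^2dx .\tag{1.2}
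$$

Thus $q(x)$ is the conductance of the vertical segment from the boundary to height $1$.

The methods of [13] are designed to cope with a lack of higher regularity near $\Gamma_2^0$, and second derivatives are estimated there only away from that side. We ask whether this regularity is actually lacking: does every $u\in D(\mathcal A)$ satisfy

$$
u_{xx},\quad z^{\alpha/2}u_{xz},\quad (z^\alpha u_z)_z\ \in L^2(\Omega)\,?
$$

For admissible domains we give a complete answer.

* If $4/3<\alpha<2$, the answer is always yes. The estimate extends to all bounded convex subsets of a half-space, with a constant depending only on $\alpha$ and the dimension.
* If $1\le\alpha<4/3$, the answer is yes exactly when $\mu$ is finite. It is enough to test the first eigenfunction.
* If $\alpha=4/3$, the answer is yes exactly when, for some $C$,

$$
\int U^2\,d\mu\le C\|U\|^2_{H^{1/2}(\mathbb R)}\qquad\text{for all }U\in H^{1/2}(\mathbb R).\tag{1.3}
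$$

In particular, $C^\infty$ admissible domains have this regularity for every $\alpha\in(1,2)$, in contrast with the classical mixed problem. On the other hand, there is an admissible domain on which it fails for every $\alpha\in[1,4/3]$. The closest earlier estimates are those of Metafune, Negro and Spina [9] on the half-space, where there is no junction. We know of no earlier second-order estimate for this operator up to a junction with a curved Dirichlet boundary.

Section 2 introduces the spaces and a second-order Green's formula. Section 3 treats $\alpha>4/3$ by approximating the domain from inside. Section 4 proves the two criteria and applies them to examples and to (1.1). Section 5 contains the proofs of two auxiliary statements.

Theorems 3.1, 4.5 and 4.7 are the principal results.

## 2 Preliminaries

Throughout, $\alpha\in[1,2)$, functions are real, and $\|\cdot\|$ is the $L^2$ norm on the set under discussion. We write $a\asymp b$ when $a/b$ lies between two positive constants.

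### 2.1 Weighted Sobolev spaces

In this subsection $x\in\mathbb R^d$ with $d\geq 1$, $A=\operatorname{diag}(1,\dots,1,z^\alpha)$, and $G$ is a bounded open subset of $\mathbb R^{d+1}_+=\{z>0\}$. Let

$$H^1(G;A)=\{u\in L^2(G):A^{1/2}\nabla u\in L^2(G)\},$$

and let $H^1_0(G;A)$ be the closure of $C_c^\infty(G)$ in this space. Elements of $H^1_0(G;A)$ are extended by zero outside $G$. Put

$$D(\mathcal A)=\{u\in H_0^1(G;A):\mathcal Au\in L^2(G)\}.$$

By Poincaré's inequality in $x$, the map $\mathcal A:D(\mathcal A)\to L^2(G)$ is bijective, and

$$
\|A^{1/2}\nabla u\|\le\operatorname{diam}(G)\,\|\mathcal Au\|.\tag{2.1}
$$

On an admissible domain this is the operator of the mixed problem (1.1) [13, Lemma 2.5 and Theorem 2.15], and its resolvent is compact [13, Lemma 2.4]. We denote its positive first eigenfunction by $\Phi_1$. By local elliptic regularity [3], $\Phi_1$ and the functions $\mathcal A^{-1}F$ with $F\in C_c^\infty(\Omega)$ belong to $C^2(\Omega\cup\Gamma)$.

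We always write $p=z^\alpha u_z$, and we set

$$
[u]^2=\|D_x^2u\|^2+\|z^{\alpha/2}\nabla_xu_z\|^2+\|p_z\|^2 .
$$

We say that $G$ has **property $(P_\alpha)$** if $[u]<\infty$ for every $u\in D(\mathcal A)$. By the closed graph theorem, this is equivalent to an estimate

$$
[u]\le C\|\mathcal Au\|,\qquad u\in D(\mathcal A).\tag{2.2}
$$

The quantity $[u]$ is lower semicontinuous under convergence in distributions. Hence it suffices to prove (2.2) when $\mathcal Au\in C_c^\infty(G)$.

**Lemma 2.1.** *Let $v,W\in H^1(G;A)$.*

*(i) If $v$ is continuous on $\overline G\cap\{z>0\}$ and vanishes on $\partial G\cap\{z>0\}$, then $v\in H_0^1(G;A)$.*

*(ii) If $\mathcal Av\le\mathcal AW$ in distributions and $(v-W)_+\in H^1_0(G;A)$, then $v\le W$. The second hypothesis holds if $v\in H_0^1(G;A)$ and either $W\ge0$ or $W\in H^1_0(G;A)$.*

*Proof.* (i) We argue as in [13, Lemma 2.5]. By truncation we may assume that $v$ is bounded. Let $\zeta_\delta(z)$ be $0$ below $\delta^2$, $1$ above $\delta$, and affine in $\log z$ in between. Then $\int z^\alpha\zeta_\delta'^2dz\le1/|\log\delta|$, so $\zeta_\delta v\to v$ in $H^1(G;A)$. Each $\zeta_\delta v$ lies in $H^1(G)\cap C(\overline G)$ and vanishes on $\partial G$, so it lies in $H_0^1(G)$.

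(ii) The function $(v-W)_+$ is a limit of nonnegative test functions. Testing with it shows that its gradient vanishes, so it is zero. For the last assertion, approximate $v$ (or $v-W$) by test functions and use the continuity of the positive part. ∎

**Proposition 2.2.** *Let $G\subset(-L,L)^d\times(0,L)$, $u\in D(\mathcal A)$ and $F=\mathcal Au$.*

*(i) If $\alpha>4/3$, then for each $i$, with $\hat x_i$ denoting the other horizontal variables,*

$$\iint z^{3\alpha/2-3}\operatorname*{ess\,sup}_{x_i}u^2\;d\hat x_i\,dz\le C(\alpha)\|F\|^2 .$$

*(ii) If $d=1$ and $\alpha<4/3$, then $\|u\|_\infty\le C(\alpha,L)\|F\|$.*

*(iii) If $d=1$ and $\alpha=4/3$, then $|u(x,z)|\le U(x)+z^{1/6}K(x)$ a.e., where*

$$\|U\|_{H^{1/2}(\mathbb R)}+\|K\|_{L^2(\mathbb R)}\le C(L)\|F\|.$$

The proof is in Section 5.

### 2.2 The junctions

For an admissible domain, differentiation of (1.2) gives $d\mu=\frac14q^3h^{-2\alpha}h'^2dx$. Hence

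$$
\begin{aligned}
&q\asymp h^{\alpha-1},&& d\mu\asymp h^{\alpha-3}h'^2\,dx&&(\alpha>1),\\
&q=|\log h|^{-1},&& d\mu=\frac{h'^2\,dx}{4h^2|\log h|^3}&&(\alpha=1).
\end{aligned}\tag{2.3}
$$

The density of $\mu$ is bounded away from the junctions. So neither the finiteness of $\mu$ nor (1.3) depends on the choice of $I$.

**Lemma 2.3.** *As $x$ approaches a junction from outside $[a_0,b_0]$, we have $0\le h''\le C|h'|^{1/2}$ and $|h'|=o(h^{2/3})$.*

This is also proved in Section 5.

### 2.3 A second-order Green's formula

Let $D$ be a bounded convex planar $C^2$ domain with $\overline D\subset\{z>0\}$. Let $\kappa\ge0$ be the curvature of $\partial D$, and let $z=g(x)$ be its lower boundary. Let $u\in C^2(\overline D)$ vanish on $\partial D$, and extend it by zero. For $\delta\ge0$ put

$$
J_\delta=\int_{\{g>\delta\}}g^{\alpha-1}u_x(x,g(x))^2\,dx,\qquad S(z)=\sup_x|u(x,z)| .
$$

Here and in Section 4 we use the following integrals over vertical and horizontal chords:

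$$
n(x)^2=\int(z^\alpha u_{xz}^2+p_z^2)\,dz,\qquad m(z)^2=\int(z^\alpha u_{xz}^2+p_z^2)\,dx .
$$

Both $\|n\|$ and $\|m\|$ are at most $[u]$. The next identity is a weighted form of the classical one used for convex domains [5, Chapter 3].

**Lemma 2.4.** *We have*

$$
2\int_Du_{xx}p_z=2\int_Dz^\alpha u_{xz}^2+\int_{\partial D}\big(z^\alpha\kappa+\alpha z^{\alpha-1}\nu_1^2\nu_2\big)|\nabla u|^2\,ds .\tag{2.4}
$$

*The boundary integral is at least $-\alpha J_0$. On the lower boundary its integrand equals $(g^\alpha g''-\alpha g^{\alpha-1}g'^2)\,u_z^2\,dx$.*

*Proof.* By Green's theorem,

$$2\int_D(u_{xx}p_z-u_{xz}p_x)=\oint(u_x\,dp-p\,du_x).$$

On $\partial D$ we have $u_x=\nu_1\partial_\nu u$ and $p=z^\alpha\nu_2\partial_\nu u$. The terms containing $d(\partial_\nu u)$ cancel. Since $\nu_1d\nu_2-\nu_2d\nu_1=\kappa\,ds$ and $dz=\nu_1ds$, we obtain (2.4).

The set where $\nu_2<0$ is the lower boundary. There $-\nu_2\,ds=dx$, $\nu_1^2|\nabla u|^2=u_x^2$, $u_x=-g'u_z$ and $\kappa|\nabla u|^2ds=g''u_z^2\,dx$. The other assertions follow. ∎

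**Lemma 2.5.** *Let $0<\varepsilon<1$. At each point where $|g'|\le g^{\alpha/2}$,*

$$
g^{\alpha-1}u_x(x,g)^2\le2\varepsilon\,n(x)^2+32\varepsilon^{-2}g^{\alpha-3}g'^2\,u\big(x,(1+\varepsilon)g\big)^2.\tag{2.5}
$$

*Moreover, with an absolute constant $C$,*

$$
J_\delta\le4\varepsilon[u]^2+C\varepsilon^{-2}\int_\delta^\infty z^{3\alpha/2-3}S(z)^2\,dz.\tag{2.6}
$$

*Proof.* The vertical chord contains a point of height less than $(1+\varepsilon)g$ at which

$$|u_z|\le\frac{|u(x,(1+\varepsilon)g)|}{\varepsilon g}.$$

This follows from the mean value theorem, or from Rolle's theorem if the chord ends below that height. Therefore

$$
|p(x,g)|\le(\varepsilon g)^{1/2}n(x)+(2g)^\alpha\frac{|u(x,(1+\varepsilon)g)|}{\varepsilon g}.
$$

On the lower boundary $g^{\alpha-1}u_x^2=g^{-\alpha-1}g'^2p^2$, so (2.5) follows.

To prove (2.6), first integrate (2.5) over $\{g>\delta,\ |g'|\le g^{\alpha/2}\}$. On this set $g^{\alpha-3}g'^2\le g^{3\alpha/2-3}|g'|$. Substituting $z=(1+\varepsilon)g(x)$ on each of the two monotone branches of $g$, we bound this part of $J_\delta$ by $2\varepsilon\|n\|^2$ plus the last term of (2.6).

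Where $|g'|>g^{\alpha/2}$, the point $(x,z)=(x,g(x))$ is an endpoint of a horizontal chord. The same argument along that chord, with length $\ell=\varepsilon z^{1-\alpha/2}$, gives

$$
u_x(x,z)^2\le2\ell\int u_{xx}(t,z)^2\,dt+2\ell^{-2}S(z)^2 .
$$

Here $g^{\alpha-1}|dx|\le z^{\alpha/2-1}|dz|$. Integrating over both branches bounds this part by $4\varepsilon\|u_{xx}\|^2$ plus the last term of (2.6). ∎

## 3 Shape design and the case $\alpha>4/3$

**Theorem 3.1.** *Let $d\ge1$ and $4/3<\alpha<2$. There is a constant $C(\alpha,d)$ such that, for every bounded convex open set $\Omega\subset\mathbb R^{d+1}_+$,*

$$[u]\le C(\alpha,d)\,\|\mathcal Au\|\qquad\text{for all }u\in D(\mathcal A).$$

*Proof.* *Step 1. Smooth domains.* Suppose that $\Omega$ is smooth, that $\overline\Omega\subset\{z>0\}$, and that $u\in C^\infty(\overline\Omega)$ vanishes on $\partial\Omega$. With $F=\mathcal Au$,

$$
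\|F\|^2=\|\Delta_xu\|^2+\|p_z\|^2+2\sum_{i=1}^d\int_\Omega u_{x_ix_i}p_z .
$$

Every nonempty planar section of $\Omega$ is smooth and convex. The computation of Lemma 2.4 with weight $1$, in the planes $(x_i,x_j)$, gives $\int u_{x_ix_i}u_{x_jx_j}\ge\int u_{x_ix_j}^2$. Thus $\|\Delta_xu\|\ge\|D_x^2u\|$.

In the planes $(x_i,z)$, apply Lemma 2.4 and (2.6) with $\delta=0$. Integrate in $\hat x_i$ and use Proposition 2.2(i). This yields

$$
\|F\|^2\ge(1-8d\varepsilon)[u]^2-C(\alpha,d)\,\varepsilon^{-2}\|F\|^2 .
$$

The choice $\varepsilon=1/(16d)$ proves the estimate.

*Step 2. General domains.* Exhaust $\Omega$ by an increasing sequence of smooth convex domains $\Omega_j\Subset\Omega$. Let $F\in C_c^\infty(\Omega)$ and $u=\mathcal A^{-1}F$. Let $u_j\in C^\infty(\overline{\Omega_j})$ solve $\mathcal Au_j=F$ with zero Dirichlet data.

In the energy inner product, $u_j$ is the orthogonal projection of $u$ onto $H_0^1(\Omega_j)$. These subspaces increase and their union is dense in $H^1_0(\Omega;A)$, so $u_j\to u$. Step 1 and lower semicontinuity finish the proof. ∎

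## 4 Regularity criteria and applications

In Sections 4.1–4.3, $\Omega$ is admissible and $1\le\alpha\le4/3$. Constants may depend on $\Omega$ and $\alpha$.

### 4.1 Approximation and sufficient conditions

**Proposition 4.1.** *Property $(P_\alpha)$ holds if $\alpha<4/3$ and $\mu$ is finite. It also holds if $\alpha=4/3$ and (1.3) is satisfied.*

*Proof.* *Step 1. Approximation.* We use the regularization of [13, Section 4], written as a translation. Let $F\in C_c^\infty(\Omega)$ and $D=\Omega+(0,\rho)$ with $\rho>0$. By Schauder theory [3], the Dirichlet problem $\mathcal Au^\rho=F$ in $D$ has a solution $u^\rho\in C^2(\overline D)$.

By (2.1), the functions $u^\rho(x,z+\rho)$ are bounded in $H_0^1(\Omega;A)$. Every weak limit as $\rho\to0$ solves $\mathcal Au=F$. Hence $u^\rho\to\mathcal A^{-1}F$ in distributions on $\Omega$. It suffices to prove $[u^\rho]\le C\|F\|$ on $D$, uniformly for small $\rho$.

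Write $u=u^\rho$ and $g=h+\rho$. By Lemma 2.3 we can fix $\delta>0$ so that $\{h\le2\delta\}$ lies in the interior of $I$, and $|h'|\le h^{\alpha/2}$ on $E=\{0<h\le\delta\}$. Let $\rho<\delta$. Since $\int S^2dz\le C\|u_x\|^2$, estimates (2.1) and (2.6) give

$$
J_{\delta/2}\le4\varepsilon[u]^2+C_\delta\,\varepsilon^{-2}\|F\|^2.\tag{4.1}
$$

*Step 2. The case $1<\alpha\le4/3$.* The integrand of $J_0$ vanishes on $[a_0,b_0]$. By (2.5) and (4.1),

$$
J_0\le6\varepsilon[u]^2+C\varepsilon^{-2}\Big(\|F\|^2+\int_Eg^{\alpha-3}h'^2\,u\big(x,(1+\varepsilon)g\big)^2dx\Big).
$$

Note that $g^{\alpha-3}h'^2dx\le C\,d\mu$ by (2.3). If $\alpha<4/3$, the last integral is at most $C\mu(I)\|u\|_\infty^2$, which is at most $C\|F\|^2$ by Proposition 2.2(ii). If $\alpha=4/3$, Proposition 2.2(iii) and (1.3) bound it by

$$
C\int U^2d\mu+C\int_Eg^{-4/3}h'^2K^2\,dx\le C\|F\|^2 .
$$

Lemma 2.4 gives $[u]^2\le\|F\|^2+2J_0$, and we conclude by taking $\varepsilon=1/24$.

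*Step 3. The case $\alpha=1$.* Here we keep the curvature term. Choose $\eta\in C_c^\infty(\{h<\delta\})$ with $0\le\eta\le1$ and $\eta=1$ on $\{h\le\delta/2\}$. Put $b=g'/g$ and $f(x)=p(x,g(x))$. Lemma 2.4 gives

$$
[u]^2\le\|F\|^2+J_{\delta/2}+|\mathcal B|,\qquad\mathcal B=\int\eta\,b'f^2\,dx.\tag{4.2}
$$

Set $\Lambda=|\log g|$ and $Z=g^{3/4}$. Decrease $\delta$ so that $2\delta<e^{-2}$ and $\{x\}\times(g,Z)\subset D$ whenever $h(x)\le\delta$. For these $x$, introduce the averaged flux

$$
\hat f(x)=4\int_{3/4}^1p\big(x,g(x)^s\big)\,ds=\frac4\Lambda\int_g^Z\frac{p}{z}\,dz=\frac{4u(x,Z)}{\Lambda}.
$$

Differentiating the first expression gives $\hat f'=\frac4\Lambda\int_g^Z(u_{xz}+s\,b\,p_z)\,dz$, where $z=g^s$. Consequently

$$
|\hat f|\le\frac{4\|u\|_\infty}\Lambda,\qquad|f-\hat f|\le Z^{1/2}n,\qquad|\hat f'|\le\big(2\Lambda^{-1/2}+4|b|Z^{1/2}\big)n .
$$

An integration by parts gives

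$$
\mathcal B=\int\eta\,b'(f^2-\hat f^2)-2\int\eta\,b\hat f\hat f'-\int\eta'b\hat f^2 .
$$

Since $b=b'=0$ on $[a_0,b_0]$, it follows that

$$
|\mathcal B|\le\sup_E(|b'|Z)\,[u]^2+CM^{1/2}\|u\|_\infty[u]+C_\delta\|u\|^2_\infty,\tag{4.3}
$$

where

$$M=\int_E\big(b^2\Lambda^{-3}+b'^2Z+b^4Z\big)\,dx.$$

Lemma 2.3 gives $|b'|\le Cg^{-2/3}$, with $C$ independent of $\delta$ and $\rho$. So $|b'|Z\le C(2\delta)^{1/12}\le1/4$ once $\delta$ is fixed small enough.

It remains to bound $M$ uniformly in $\rho$. The function $t^2|\log t|^3$ increases on $(0,e^{-2})$, so $\int_Eb^2\Lambda^{-3}dx\le4\mu(I)$. Also

$$
b'^2Z+b^4Z\le2h''^2h^{-5/4}+3h'^4h^{-13/4}.
$$

By convexity, $|h'|$ increases with $h$ on each branch. Hence, for $x\in E$,

$$
4\mu(I)\ge|h'(x)|\int_{h(x)}^{2h(x)}\frac{dz}{z^2|\log z|^3}\ge\frac{|h'(x)|}{2h(x)|\log h(x)|^3}.
$$

In particular $|h'|\le Ch^{9/10}$, so $h'^4h^{-13/4}$ is bounded. Using also $h''\le C|h'|^{1/2}$, we get

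$$h''^2h^{-5/4}\le Ch''|h'|^{1/2-25/18}=Ch''|h'|^{-8/9},$$

which is integrable on $E$. Thus $M\le C$.

Now (4.1)–(4.3) with $\varepsilon=1/16$, together with Proposition 2.2(ii), give $[u]\le C\|F\|$. ∎

### 4.2 The criterion for $1\le\alpha<4/3$

For the converse statements we work at the right junction; the left one is treated by reflection. Translate so that $b_0=0$. Fix $Z_0\in(0,1)$ and then $X_0>0$ in $I$, both so small that

* $Z_0^{1-\alpha/2}<|a_0|$ and $512\,h(X_0)\le Z_0$;
* $h'\le h^{\alpha/2}$ on $(0,X_0)$;
* $\{a_0\le x\le X_0,\ h(x)<z\le Z_0\}\subset\Omega$.

From now on $f(x)=p(x,h(x))$.

**Lemma 4.2.** *Let $1\le\alpha\le4/3$ and $u\in D(\mathcal A)\cap C^2(\Omega\cup\Gamma)$. Then*

$$\int_0^{X_0}(f/q)^2\,d\mu\le C\big([u]^2+\|\mathcal Au\|^2\big).$$

*Proof.* Since $u_x(x,h)=-h'h^{-\alpha}f$, we have $4(f/q)^2d\mu=q\,u_x(x,h)^2dx$. For $z\in(Z_0/2,Z_0)$, the Cauchy–Schwarz inequality gives

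$$|u_x(x,h)|\le|u_x(x,z)|+q^{-1/2}n(x).$$

Square this, multiply by the bounded function $q$, average in $z$ and integrate in $x$. Then use (2.1). ∎

**Lemma 4.3.** *Let $\alpha<4/3$ and $\theta=1-3\alpha/4$. Let $u\in D(\mathcal A)\cap C^2(\Omega\cup\Gamma)$ satisfy $[u]<\infty$. Then there is a number $u_*$ with*

$$|u(0,z)-u_*|\le C[u]\,z^\theta\qquad(0<z<Z_0).$$

*If $u_*\ne0$, then $\mu((0,X_0))<\infty$.*

*Proof.* Put $\ell(z)=z^{1-\alpha/2}$. For $0<x<X_0$ and $h(x)\le z\le Z_0$, define

$$
\bar p(x,z)=\int_0^1p\big(x-s\ell(z),z\big)\,ds,\qquad\bar f(x)=\bar p(x,h(x)).
$$

The segment of integration lies in $\Omega\cup\Gamma$, because $h$ is nondecreasing on $[a_0,X_0]$. On a horizontal chord, $\|p_x\|\le z^{\alpha/2}m(z)$ and $\|p_z\|\le m(z)$. Since $\ell'\le z^{-\alpha/2}$, the Cauchy–Schwarz inequality gives

$$
|p-\bar p|\le z^{1/2+\alpha/4}m(z),\qquad|\partial_z\bar p|\le2z^{\alpha/4-1/2}m(z).\tag{4.4}
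$$

The second bound implies $|\bar p(x,z)-\bar f(x)|\le C[u]z^{\alpha/4}$. For $h(x)<Z<Z_0$ we have $u(x,Z)=\int_{h(x)}^Zz^{-\alpha}p\,dz$, and therefore

$$
\Big|u(x,Z)-\bar f(x)\int_{h(x)}^Zz^{-\alpha}dz\Big|\le\int_0^Z\big(z^{1/2-3\alpha/4}m(z)+C[u]z^{-3\alpha/4}\big)dz\le C[u]Z^\theta .
$$

Fix $Z$ and let $x\to0^+$. Since $\alpha\ge1$, we have $q(x)\int_{h(x)}^Zz^{-\alpha}dz\to1$. So the upper and lower limits of $\bar f/q$ both lie within $C[u]Z^\theta$ of $u(0,Z)$. As $Z$ is arbitrary, $\bar f/q$ has a finite limit $u_*$, and the first assertion follows.

Next use (4.4), $q\le Ch^{\alpha-1}$ and $h'\le h^{\alpha/2}$ to get

$$
4\int_0^{X_0}\Big(\frac{f-\bar f}q\Big)^2d\mu\le\int_0^{X_0}q\,h^{1-3\alpha/2}h'^2\,m(h)^2dx\le C\int_0^{X_0}m(h)^2h'\,dx\le C[u]^2 .
$$

With Lemma 4.2, this shows that $\bar f/q\in L^2((0,X_0);\mu)$. If its limit at $0$ is nonzero, $\mu$ must be finite near $0$. ∎

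The next lemma uses the standard reduction to an axially symmetric Laplacian [12]. With $y=\frac2{2-\alpha}z^{1-\alpha/2}$,

$$
-\mathcal A=\partial_x^2+\partial_y^2+\frac cy\,\partial_y,\qquad c=\frac\alpha{2-\alpha}\ge1,\tag{4.5}
$$

and the energy of $u$ is a constant multiple of $\iint(u_x^2+u_y^2)\,y^c\,dx\,dy$.

**Lemma 4.4.** *For each $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that $\Phi_1(0,z)\ge c_\gamma z^{\gamma(1-\alpha/2)}$ for small $z>0$.*

*Proof.* Put $R=(x^2+y^2)^{1/2}$ and $\xi=R-x$. Then $|\nabla_{x,y}\xi|^2=2\xi/R$ and $y^2/(2R)\le\xi\le2R$. By (4.5),

$$
-\mathcal A\xi^\gamma=\gamma(c-1+2\gamma)\frac{\xi^{\gamma-1}}R\ge\gamma^2R^{\gamma-2},\qquad-\mathcal AR^\gamma=\gamma(\gamma+c)R^{\gamma-2}.
$$

Let $\tau=\gamma/(\gamma+c)<1$. For every $B>0$, the function

$$
w=\xi^\gamma-\tau R^\gamma+B\big(y^2-(1+c)x^2\big)
$$

satisfies $\mathcal Aw\le0$. It has finite energy on bounded sets, since there $|\nabla_{x,y}w|^2y^c\le Cy^{2\gamma-2+c}$.

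Let $G=\Omega\cap\{R<R_0\}$. Along $\Gamma$ near the origin we have $y=o(x)$, because $h=o(x^3)$ and $3(1-\alpha/2)\ge1$. So for small $R_0$, both $y<x$ and $\xi^\gamma\le\tau R^\gamma$ hold on $\Gamma\cap\overline G$. Hence $w\le0$ there, for every $B$.

Choose $B$ so large that $w\le0$ on $\{R=R_0,\ y\le|x|\}$. The remaining arc $\{R=R_0,\ y\ge|x|\}$ is a compact subset of $\Omega$. On it, $\varepsilon w\le\Phi_1$ for some $\varepsilon>0$.

Since $\mathcal A\Phi_1\ge0$, Lemma 2.1 gives $\varepsilon w\le\Phi_1$ in $G$. On the line $x=0$ we have $w\ge(1-\tau)y^\gamma$, which proves the lemma. ∎

**Theorem 4.5.** *Let $\Omega$ be admissible and $1\le\alpha<4/3$. The following are equivalent.*

*(a) $\Omega$ has property $(P_\alpha)$.*

*(b) $[\Phi_1]<\infty$.*

*(c) The measure $\mu$ is finite. Explicitly,*

$$
\int_{I\setminus[a_0,b_0]}h^{\alpha-3}h'^2\,dx<\infty\quad\text{if }\alpha>1,\qquad\int_{I\setminus[a_0,b_0]}\frac{h'^2\,dx}{h^2|\log h|^3}<\infty\quad\text{if }\alpha=1 .
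$$

*When these hold, $\Phi_1(a_0,z)$ and $\Phi_1(b_0,z)$ have positive limits as $z\to0$. In particular, $\Phi_1$ has no continuous extension to either junction.*

*Proof.* Proposition 4.1 gives (c)⇒(a), and (a)⇒(b) is immediate.

Assume (b), and apply Lemma 4.3 to $\Phi_1$. If $u_*=0$, then $\Phi_1(0,z)=O(z^\theta)$. This contradicts Lemma 4.4 with $\gamma=\theta\in(0,1/4]$. Hence $u_*>0$, and $\mu$ is finite near $b_0$. The same holds at $a_0$, which proves (c). The discontinuity follows because $\Phi_1$ vanishes on $\Gamma$. ∎

**Remark 4.6.** For $\alpha=1$, (4.5) is the axisymmetric Laplacian in $\mathbb R^3$, and the discontinuity is that of Lebesgue's spine [7].

In contrast with the half-space [9], the two terms of $p_z=z^\alpha u_{zz}+\alpha p/z$ cannot be estimated separately here. Indeed, let $u=\Phi_1$ satisfy the conditions of Theorem 4.5, and suppose that $p/z\in L^2$. Averaging $|f|\le|p(x,z)|+h^{1/2}n(x)$ over $z\in(h,2h)$ gives $\int_0^{X_0} f^2h^{-1}dx<\infty$. By (4.4) and $h'\le h^{\alpha/2}$, it follows that $\int_0^{X_0}\bar f^2h^{-1-\alpha/2}h'\,dx<\infty$. But $\bar f/q\to u_*>0$ and $\alpha<4/3$, so this integral diverges by (2.3).

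### 4.3 The criterion for $\alpha=4/3$

**Theorem 4.7.** *Let $\Omega$ be admissible and $\alpha=4/3$. Then $(P_\alpha)$ holds if and only if (1.3) holds.*

*Proof.* Sufficiency is part of Proposition 4.1. Assume $(P_{4/3})$. We work in the variables $(x,y)$ with $y=3z^{1/3}$, and $\nabla$, $\Delta$ refer to these variables. Then

$$\mathcal A(w/y)=-\Delta w/y,\qquad dz=y^2\,dy/9.$$

The lower boundary becomes $y=r(x)=3h(x)^{1/3}$. By Lemma 2.3, $r'(x)\to0$ as $x\to0^+$. By (2.3),

$$d\mu\asymp\big((\sqrt r)'\big)^2dx,\qquad r\,d\mu\le C\,dx.$$

*Step 1. An estimate along the curve $y=8r(x)$.* This is the curve $z=512\,h(x)$. If $\mathcal Au\in C_c^\infty(\Omega)$, then on it

$$
|u|\le\int_h^{512h}z^{-4/3}\big(|f|+z^{1/2}n(x)\big)\,dz\le C\big(|f|/q+r^{1/2}n(x)\big).
$$

Lemma 4.2 and (2.2) give, in the variables $(x,y)$,

$$
\int_0^{X_0}u\big(x,8r(x)\big)^2d\mu\le C\|\mathcal Au\|^2.\tag{4.6}
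$$

By interior regularity and Fatou's lemma, (4.6) extends to all $u\in D(\mathcal A)$.

*Step 2. A family of subsolutions.* Take $X>0$ so small that the rectangle $\mathcal R=\{|x|\le X,\ 0<y\le X\}$ lies in $\{a_0<x<X_0,\ z<Z_0\}$. Let $\tilde r$ equal $0$ on $(-\infty,0]$, $r$ on $[0,X]$, and $r(X)$ on $[X,\infty)$. Define

$$
\omega(x)=\int_x^\infty\frac{\big(\sqrt{\tilde r(t)}-\sqrt{r(x)}\big)^2}{(t-x)^2}\,dt,\qquad0<x\le X .
$$

This function is continuous on $(0,X]$, and $\omega(X)=0$.

Let $V\ge0$ be smooth in $\{y>0\}$ and vanish outside $\mathcal R$, with $V,\ \nabla V,\ y\Delta V\in L^2(dx\,dy)$. We claim that

$$
\int_{\{\omega\le1/8\}}V\big(x,8r(x)\big)^2d\mu\le C\iint\big(|\nabla V|^2+y^2|\Delta V|^2\big)\,dx\,dy,\tag{4.7}
$$

with $C$ independent of $X$ and $V$.

Let $P$ be the Poisson extension of $\tilde r$. Since $\tilde r$ is nonnegative and nondecreasing, we have $|\nabla P|\le P/y$ everywhere, and

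$$
\tfrac12r(x)\le P(x,y)\le2r(x)+\tfrac2\pi\,y\,\omega(x)\qquad(0<x\le X).\tag{4.8}
$$

For the upper bound, use $\tilde r(t)\le r(x)$ when $t\le x$, and $\tilde r(t)\le2r(x)+2(\sqrt{\tilde r(t)}-\sqrt{r(x)})^2$ when $t>x$.

The function $\phi=(y-2P)_+$ is subharmonic, and it satisfies $\phi\le y$ and $|\nabla\phi|\le2$. Hence, in distributions,

$$-\Delta(\phi V)\le H:=4|\nabla V|+y|\Delta V| .$$

Put $v=\phi V/y$. Then $0\le v\le V$ and $y|\nabla v|\le3V+y|\nabla V|$, so $v\in H^1(\Omega;A)$. By the lower bound in (4.8), $v$ vanishes on $\Gamma$. Since $\mathcal Av\le H/y$, Lemma 2.1 gives

$$v\le u:=\mathcal A^{-1}(H/y),\qquad\|\mathcal Au\|^2\le\tfrac19\iint H^2\,dx\,dy .$$

If $y=8r(x)$ and $\omega(x)\le1/8$, the upper bound in (4.8) gives $\phi\ge y/4$, and so $V\le4u$. Thus (4.7) follows from (4.6).

*Step 3. If $X$ is small, then $\omega<1/8$ on $(0,X]$.* Let $\sigma=\sup_{(0,X)}r'$. It tends to $0$ with $X$, and we assume $\sigma\le1/40$.

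Suppose the assertion fails. Let $x_*$ be the largest point with $\omega(x_*)=1/8$, and put $\ell=X-x_*>0$ and $r_*=r(x_*)$. Then $\omega\le1/8$ on $[x_*,X]$. For $s>0$,

$$
\big(\sqrt{\tilde r(x_*+s)}-\sqrt{r_*}\big)^2\le\min\Big\{\sigma\min(s,\ell),\ \frac{\sigma^2\min(s,\ell)^2}{4r_*}\Big\}.\tag{4.9}
$$

The second bound gives $1/8\le\sigma^2\ell/(2r_*)$, that is, $r_*\le4\sigma^2\ell$. Hence $r\le5\sigma^2\ell$ on $I_*=(x_*,x_*+\sigma\ell)$. The points $(x,8r(x))$ with $x\in I_*$ therefore lie within distance $2\sigma\ell$ of $(x_*,0)$.

Fix a smooth $\chi\ge0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply (4.7) to

$$
V=\chi\Big(\frac{\log\big(|(x-x_*,y)|/\ell\big)}{\log2\sigma}\Big).
$$

This function equals $1$ at the points just described, and it vanishes outside $\mathcal R$. The right side of (4.7) is at most $C/|\log2\sigma|$. Hence $\mu(I_*)\le C/|\log2\sigma|$.

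Now split the integral $\omega(x_*)$ at $s=\sigma\ell$. Hardy's inequality bounds the first part by $C\mu(I_*)$, and the first bound in (4.9) handles the rest. We find

$$
\frac18\le\frac C{|\log2\sigma|}+\sigma|\log\sigma|+\sigma ,
$$

with $C$ independent of $X$. This is impossible for small $X$.

*Step 4. Conclusion.* Fix such an $X$, and let $U\in H^{1/2}(\mathbb R)$. Let $V$ be the Poisson extension of $|U|$, multiplied by a smooth nonnegative cutoff that vanishes outside $\mathcal R$ and equals $1$ on $\{|x|\le X/2,\ y\le X/2\}$. Then the right side of (4.7) is at most $C\|U\|_{H^{1/2}}^2$. For a.e. $x\in(0,X/2)$,

$$U(x)^2\le2V\big(x,8r(x)\big)^2+16\,r(x)\int_0^\infty V_y^2\,dy .$$

Integrate against $\mu$, and use (4.7), Step 3 and $r\,d\mu\le C\,dx$. This proves (1.3) for the part of $\mu$ on $(0,X/2)$. The other junction is handled in the same way, and elsewhere $\mu$ has bounded density. ∎

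### 4.4 Applications

**Corollary 4.8.** *Let $\Omega$ be admissible, let $\alpha\in[1,2)$, and put $s=\operatorname{dist}(x,[a_0,b_0])$. Each formula for $h$ below is assumed for small $s>0$.*

*(i) If $h=s^3/|\log s|$, then $(P_\alpha)$ holds if and only if $\alpha>4/3$. Consequently Theorem 3.1 fails for every $\alpha\in[1,4/3]$ and every $d\geq 1$.*

*(ii) If $h=s^k$ with $k>3$, then $(P_\alpha)$ holds if and only if $\alpha>1+1/k$.*

*(iii) If $\partial\Omega\in C^\infty$, then $(P_\alpha)$ holds for all $\alpha\in(1,2)$.*

*(iv) If $h=\exp(-s^{-\beta})$ with $\beta>0$, then $(P_1)$ holds if and only if $\beta>1$.*

*Proof.* We apply Theorems 3.1, 4.5 and 4.7. Inequality (1.3) forces $\mu$ to be finite. Conversely, it holds if the density of $\mu$ lies in $L^\lambda$ for some $\lambda>1$, because $H^{1/2}(\mathbb R)$ embeds in every $L^{\lambda'}$ with $2\le\lambda'<\infty$.

In (i) and (ii) we have $|h'|\asymp h/s$. So the density is comparable to $h^{\alpha-1}s^{-2}$ for $\alpha>1$, and to $s^{-2}|\log s|^{-3}$ for $\alpha=1$. Both equivalences follow. For $d>1$, take the product of the domain in (i) with a cube. Multiply a planar $u\in D(\mathcal A)$ with $[u]=\infty$ by a Dirichlet eigenfunction of the cube.

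For (iii), extend $h$ by zero to the left of $b_0$. The Landau–Kolmogorov inequality $\|h'\|_\infty\le C_k\|h\|_\infty^{1-1/k}\|h^{(k)}\|_\infty^{1/k}$ on $(-\infty,x]$ gives $h'(x)\le Ch(x)^{1-1/k}$ near $b_0$, for each $k\ge 2$. The same holds for $|h'|$ near $a_0$. Hence

$$
\int_{I\setminus[a_0,b_0]}(h^{\alpha-3}h'^2)^\lambda\,dx\le C\int_0^1z^{\lambda(\alpha-3)+(2\lambda-1)(1-1/k)}\,dz.
$$

For $\alpha>1$ this is finite when $k$ is large and $\lambda>1$ is close to $1$.

In (iv), $\sqrt q=s^{\beta/2}$, so $\mu$ is finite exactly when $\beta>1$. ∎

**Corollary 4.9.** *Let $\Omega$ be admissible and $\alpha\in[1,2)$. The weak solutions of (1.1) satisfy*

$$
\int_0^T[\varphi(t)]^2\,dt\le C\big(\|A^{1/2}\nabla\varphi^0\|^2+\|F\|^2_{L^2(Q)}\big)
$$

*for all $\varphi^0\in H_0^1(\Omega;A)$ and $F\in L^2(Q)$ if and only if $(P_\alpha)$ holds. In that case, for such data and a.e. $t$, the flux $z^\alpha\varphi_z(t)$ belongs to $H^1(\Omega)$ and has zero Sobolev trace on $\Gamma_2^0$.*

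*If $\alpha<4/3$ and $\mu$ is infinite, some solution with $F=0$ has $[\varphi(t)]=\infty$ for every $t$.*

*Proof.* Since $\mathcal A$ is positive and self-adjoint,

$$\|\mathcal A\varphi\|_{L^2(Q)}^2\le\|A^{1/2}\nabla\varphi^0\|^2+\|F\|_{L^2(Q)}^2.$$

So (2.2) implies the stated estimate. Stationary solutions give the converse.

If $u\in D(\mathcal A)$ and $[u]<\infty$, then $p\in H^1(\Omega)$. Its trace on $\Gamma_2^0$ vanishes, because $\int z^{-\alpha}p^2<\infty$ and $\alpha\ge1$.

For the last assertion, take $\varphi=e^{-\lambda_1t}\Phi_1$, where $\lambda_1$ is the first eigenvalue, and apply Theorem 4.5. ∎

## 5 Appendix

*Proof of Proposition 2.2.* *Step 1. Comparison with a box.* Let $\Pi=(-L,L)^d\times(0,L)$, extend $F$ by zero, and let $W\in H_0^1(\Pi;A)$ solve $\mathcal AW=|F|$. Lemma 2.1(ii) gives $W\ge0$, and then $|u|\le W$.

*Step 2. Estimates in the box.* Expand $W=\sum W_j(z)e_j(x)$ and $|F|=\sum F_j(z)e_j(x)$ in the orthonormal Dirichlet eigenfunctions of the cube, with eigenvalues $k_j^2$. Put $p_j=z^\alpha W_j'$. Then $-p_j'+k_j^2W_j=F_j$, and $W_j$ is a limit of test functions in the weighted norm. Squaring the equation and integrating gives

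$$
\|F_j\|^2=\|p_j'\|^2+2k_j^2\|z^{\alpha/2}W_j'\|^2+k_j^4\|W_j\|^2.\tag{5.1}
$$

Since $p_j\in H^1(0,L)$ and $\int z^{-\alpha}p_j^2<\infty$, we have $p_j(0)=0$. Hardy's inequality then gives $\|z^{\alpha-1}W_j'\|\le2\|F_j\|$. Summing over $j$, we obtain

$$
\|z^{\alpha-1}W_z\|\le2\|F\|,\qquad\|z^{\alpha/2}\nabla_xW_z\|\le\|F\|,
$$

and $W_z(\cdot,z)\in H_0^1((-L,L)^d)$ for a.e. $z$.

Let $N=\operatorname{ess\,sup}_{x_i}|W_z|$. The inequality $\|v\|_\infty^2\le\|v\|\,\|v'\|$ on $H_0^1(-L,L)$ yields

$$
\iint z^{3\alpha/2-1}N^2\,d\hat x_i\,dz\le2\|F\|^2.\tag{5.2}
$$

Since $W$ vanishes at $z=L$, we also have $\operatorname{ess\,sup}_{x_i}W\le\int_z^LN$.

*Step 3. The three cases.* For (i), combine (5.2) with Hardy's inequality

$$
\int_0^Lz^{\beta-1}\Big(\int_z^LN\Big)^2dz\le\frac4{\beta^2}\int_0^Lz^{\beta+1}N^2\,dz,\qquad\beta=\frac{3\alpha}2-2>0 .
$$

For (ii), combine (5.2) with the Cauchy–Schwarz inequality and $\int_0^Lz^{1-3\alpha/2}dz<\infty$.

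For (iii), put $K(x)=\sqrt3\,\|z^{1/3}W_z(x,\cdot)\|$, so that $\|K\|\le C\|F\|$. Then $\int_0^z|W_z|\le z^{1/6}K(x)$. Hence $U(x)=W(x,0^+)$ exists a.e. and in $L^2$, and $W\le U+z^{1/6}K$.

In the same way, $|W_j(0)|\le|W_j(z)|+Cz^{1/6}\|F_j\|$ for all $z>0$, where $W_j$ is extended by zero beyond $L$. Average this over $0<z<k_j^{-3}$, and use $\|W_j\|\le k_j^{-2}\|F_j\|$ from (5.1). We get $|W_j(0)|\le Ck_j^{-1/2}\|F_j\|$, so

$$\sum_j k_jW_j(0)^2\le C\|F\|^2.$$

By interpolation between $L^2(-L,L)$ and $H_0^1(-L,L)$, the extension of $U$ by zero has $H^{1/2}(\mathbb R)$ norm at most $C(L)\|F\|$. ∎

*Proof of Lemma 2.3.* The argument is of the kind used by Glaeser [4]. By symmetry we take $b_0=0$ and $x>0$. The function $h$ and its first three derivatives vanish at $0$. So $k(x)=\max_{[0,x]}|h'''|$ is positive, nondecreasing, and tends to $0$ with $x$.

We have $h''(x)\le k(x)x$, and $h''(x-t)\ge h''(x)-k(x)t$ for $0\le t\le x$. Integrating over $0<t<h''(x)/k(x)$ and using $h'\ge0$ gives

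$$h''(x)^2\le2k(x)\,h'(x).$$

This proves the first assertion. It also gives $(h'^{3/2})'\le\frac32\sqrt{2k(x)}\,h'$ on $(0,x)$. Hence $h'(x)^{3/2}\le\frac32\sqrt{2k(x)}\,h(x)$, which proves the second. ∎
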